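\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Coded Retrieval of Many Large Files from DNA:\\ The Exact Gain of Coding Across Files\\ at Every Rate Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected numbers of reads $E_1,\dots,E_f$ needed to retrieve files of sizes $s_1,\dots,s_f$ from a pool of $n$ encoded strands, sampled uniformly and without errors. We allow all codes, linear or not, over any alphabet. A file counts as recovered once the positions that were read determine it. Writing $x_i=1-e^{-E_i/n}$, we prove that $\sum_i (s_i-1)/x_i\le n$ for all parameters. Our main result finds the exact replacement for the constant $1$ when the files are large and the $x_i$ are bounded away from one: it is $1/(2(2-x_i))+o(1)$, uniformly in the number of files. Array codes over large fields meet this bound whenever each combination of size and target time is shared by sufficiently many files. In particular, for $f$ files of size $s$ at rate $R\in(0,1)$, with $f\to\infty$ and then $s\to\infty$, the smallest average retrieval time is
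\[
-n\ln(1-R)-\frac{f}{2(2-R)(1-R)}+o(f).
\]
Scalar linear codes over large fields attain this value, so nonlinear codes gain nothing at this order. It improves on file-dedicated MDS codes by $f(1-R)/(2(2-R))+o(f)$ reads.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{DNA} archive keeps its data in an unordered pool of short strands~\cite{church,organick}. A sequencer returns random strands from the pool, and the cost of a request is governed by the number of reads that it takes. The coverage depth problem of~\cite{cover} asks how far coding can lower this number.

For recovery of the whole database, MDS codes are optimal~\cite{cover}. For a single symbol out of $k$, suitable codes need fewer than $k$ reads on average~\cite{cover,gruica,first}. Hofmeister, Bitar, and Yaakobi~\cite{hby} reached about $0.7869k$, and proved an asymptotic lower bound of $\pi k/4$ for symmetric binary codes of bounded column weight under peeling. Bar-Lev, Elishco, and Gabrys~\cite{beg} extended this bound to optimal decoding of symmetric linear ensembles of bounded weight. Requests for arbitrary sets of symbols are studied in~\cite{gpz}.

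Users, however, ask for files. Abraham, Gabrys, and Yaakobi~\cite{abraham} showed that for equal files it is better to give each file its own MDS code than to use one global MDS code. Bar-Lev~\cite{source} then posed the problem of finding all achievable vectors $(E_1,\dots,E_f)$, both at finite length and in the limit. For two files and linear codes, she proved that $s_1/E_1+s_2/E_2$ is at most one plus the fraction of columns that involve both files. She conjectured that this fraction can be dropped unless $s_1=s_2=1$, and left the form of the trade-off for $f>2$ open. The later preprint~\cite{hyp} also concerns a hyperbolic bound for file retrieval. We were unable to consult its text and claim no priority for any bound that it shares with Section~\ref{sec:exact}.

A classical relative of these questions is priority encoding transmission~\cite{pet}, also studied as multilevel diversity coding~\cite{yz}. If \emph{every} set of $t_i$ strands must recover file $i$, then $\sum_i s_i/t_i\le1$ and separate coding is optimal. Expected retrieval times impose no such guarantee, and a code can profit from their fluctuations. We determine how large this profit is for many large files. Put
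\begin{equation}\label{eq:defs}
T(u)=-\ln(1-u),\qquad x_i=1-e^{-E_i/n},\qquad \kappa(x)=\frac{1}{2(2-x)}.
\end{equation}
Our contributions are the following.

\begin{enumerate}[label=(\roman*)]
\item We prove an inequality that holds for all codes and all parameters, and that every file-dedicated MDS code with all $s_i\ge2$ meets with equality (Theorem~\ref{thm:exact}). It implies $\sum_i(s_i-1)/x_i\le n$. If all $s_i\ge3$, it also implies that any code is dominated by a file-dedicated MDS code of the same length, over a large field, with two symbols fewer in each file (Corollary~\ref{cor:two}).

\item If all $s_i\ge s$ with $s$ large, and the $x_i$ are bounded away from one, then every code satisfies
\begin{equation}\label{eq:law}
\sum_{i=1}^f\frac{s_i-\kappa(x_i)-O(s^{-1/6})}{x_i}\le n
\end{equation}
(Theorem~\ref{thm:main}). The error term does not depend on $f$, $n$, or the alphabet.

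\item We construct codes over large fields that match~\eqref{eq:law} up to $o(1)$ symbols per file, when many files share each size and target (Theorem~\ref{thm:ach}, Corollary~\ref{cor:region}). Array codes meet the target of each file. Scalar linear codes meet it on average over the files.

\item For many large files of equal size at any rate $R\in(0,1)$, we obtain the optimal average retrieval time up to $o(f)$ reads (Corollary~\ref{cor:equal}). In this regime file-dedicated MDS codes are suboptimal at every such rate, whereas linear codes are optimal among all codes to this accuracy.
\end{enumerate}

The results in (ii)--(iv) are asymptotic in the file size. They do not give the exact region for two files or for single symbols.

Our converse begins with a chain rule in the spirit of~\cite{pet,yz} and an area identity in the spirit of~\cite{area}. The set of recovered files depends on the sample, and the main difficulty is to measure the resulting selection bias sharply. For this we adapt the entropy bound of Russo and Zou~\cite{rz} and Chatterjee's interpolation proof of the Sudakov--Fernique inequality~\cite{chatterjee}. Sharing redundancy among blocks, so that decoded blocks release it to the others, is familiar from integrated interleaving~\cite{ii} and inter-frame coding~\cite{frame}. Our constructions use this principle, with a release schedule chosen to meet the converse.

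Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:exact} and~\ref{sec:second} prove the two bounds. Section~\ref{sec:constructions} presents the codes, Section~\ref{sec:region} combines the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{Codes and Retrieval Times}

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. The data consist of $k$ symbols, split into files $F_1,\dots,F_f$ of sizes $s_1,\dots,s_f$. A \emph{code} is an injective map from the data to strands $(X_1,\dots,X_n)\in\Sigma^n$, and its rate is $k/n$. It is \emph{linear} if $\Sigma=\F_q$ and the map is linear. It is an \emph{array code} if $\Sigma=\F_q^\nu$ and the map is $\F_q$-linear. We write $X_S=(X_j)_{j\in S}$, $F_B=(F_i)_{i\in B}$, and $s(B)=\sum_{i\in B}s_i$.

\begin{definition}[Retrieval Time]\label{def:time}
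A set $S\subseteq[n]$ \emph{recovers} $F_i$ if $F_i$ is a function of $X_S$. Draw indices from $[n]$ independently and uniformly. Let $\tau_i$ be the number of draws until the drawn set recovers $F_i$, let $\tau_i^*$ be the size of that set, and let $E_i=\E[\tau_i]$.
\end{definition}

For linear codes this is the definition of~\cite{source}. Recovery is a property of the positions in $S$, and not of the values found there. Counting gives $\tau_i\ge\tau_i^*\ge s_i$.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. We say that strand $j$ \emph{arrives} at time $U_j$, and put $S_x=\{j:U_j\le x\}$. Let $\sigma_i$ be the first $x$ at which $S_x$ recovers $F_i$, and let $z_i(x)=\Pr[\sigma_i\le x]$. This is a polynomial in $x$.

\begin{lemma}\label{lem:time}
For every code, $E_i/n=T(x_i)=\E[T(\sigma_i)]=\int_0^1\frac{1-z_i(x)}{1-x}\,dx$.
\end{lemma}
\begin{IEEEproof}
Let the draws occur at the points of a Poisson process of rate $n$. The times at which the strands are first drawn are independent standard exponentials, which we write as $T(U_j)$. Draw number $\tau_i$ occurs at time $T(\sigma_i)$. The gaps between draws have mean $1/n$ and are independent of $\tau_i$, so $\E[T(\sigma_i)]=E_i/n$. The last expression is the tail formula.
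\end{IEEEproof}

In particular, $x_i$ cannot increase when strands are appended to a code, even if they store other files. We also use the elementary formula
\begin{equation}\label{eq:russo}
\frac{d}{dx}\E[\phi(S_x)]=\sum_{j=1}^n\E\bigl[\phi(S_x\cup\{j\})-\phi(S_x\setminus\{j\})\bigr],
\end{equation}
which holds for every set function $\phi$.

\subsection{The Entropy Profile}

Let the data be uniform, and let $H$ denote entropy to base $|\Sigma|$. Thus $H(X_j)\le1$ and $H(F_B)=s(B)$. The entropy $H$ is always taken over the data only. When $S$ or $B$ is random, $H(X_j\mid X_S,F_B)$ means a fixed set function evaluated at a random argument. Define
\[
r(x)=\E[H(X_{S_x})],\qquad Q(x)=r(x)-xr'(x).
\]

\begin{lemma}\label{lem:area}
Every code satisfies $\int_0^1Q(x)x^{-2}\,dx\le n-k$.
\end{lemma}
\begin{IEEEproof}
The integrand is the derivative of $-r(x)/x$. Moreover $r(0)=0$, $r(1)=k$, and $r'(0)=\sum_jH(X_j)\le n$.
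\end{IEEEproof}

\section{Motivation and Problem Formulation}\label{sec:problem}

A \emph{file-dedicated MDS code} encodes $F_i$ with an $[n_i,s_i]$ MDS code, where $\sum_in_i=n$. Then $\sigma_i$ is the $s_i$-th smallest of $n_i$ uniform variables, and~\cite{source}
\begin{equation}\label{eq:ded}
E_i=\sum_{j=0}^{s_i-1}\frac{n}{n_i-j}.
\end{equation}
Take $f$ files of size $s$, a fixed rate $R\in(0,1)$, and a balanced allocation. Euler's summation formula gives the average retrieval time
\begin{equation}\label{eq:dedavg}
nT(R)-\frac{fR}{2(1-R)}+O(f/s).
\end{equation}

Informally, such a code wastes the strands of a file that happens to finish early. A strand that involves several files can still be useful to a slow file after the fast ones are known, but it is useless until then. The question is how these two effects balance.

\begin{problem}[Multi-File Retrieval {\cite{source}}]
Given $n$ and $s_1,\dots,s_f$, determine the set of achievable vectors $(E_1,\dots,E_f)$. In particular, decide by how much coding across files can improve on~\eqref{eq:ded}.
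\end{problem}

The problem was posed for linear codes. We consider it for all codes.

\section{An Exact Bound for All Codes}\label{sec:exact}

Fix $x\in(0,1)$ and a set of files $I\subseteq[f]$, and abbreviate $z_i=z_i(x)$ and $z_i'=z_i'(x)$. Let $A$, $A_j^+$, and $A_j^-$ be the sets of files in $I$ that are recovered by $S_x$, $S_x\cup\{j\}$, and $S_x\setminus\{j\}$, respectively. For $u\le x$ and $B\subseteq I$, define
\[
\eta_j(u,B)=H(X_j\mid X_{S_u\setminus\{j\}},F_B),\qquad
a^\pm(u)=\sum_{j=1}^n\E[\eta_j(u,A_j^\pm)],
\]
and $\Delta(u)=a^-(u)-a^+(u)$. The function $\eta_j$ takes values in $[0,1]$ and is nonincreasing in both arguments, so $a^+$ and $a^-$ are nonincreasing. We will repeatedly use that the function $u\mapsto\eta_j(u,A_j^\pm)$ does not depend on $U_j$.

\begin{lemma}\label{lem:decomp}
We have
\begin{equation}\label{eq:decomp}
Q(x)=\sum_{i\in I}s_iz_i+\int_0^x\bigl(a^+(u)-a^-(x)\bigr)\,du.
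\end{equation}
The integrand is at least $-\sum_{i\in I}z_i'$, and hence
\begin{equation}\label{eq:crude}
Q(x)\ge\sum_{i\in I}(s_iz_i-xz_i').
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $F_A$ is a function of $X_{S_x}$, the chain rule in order of arrival gives
\[
H(X_{S_x})=s(A)+H(X_{S_x}\mid F_A)=s(A)+\sum_j\one[U_j\le x]\,\eta_j(U_j,A_j^+).
\]
Taking expectations, $r(x)=\sum_{i\in I}s_iz_i+\int_0^xa^+(u)\,du$. Next, $F_{A_j^-}$ is a function of $X_{S_x\setminus\{j\}}$, so~\eqref{eq:russo} gives $r'(x)=a^-(x)$. This proves~\eqref{eq:decomp}. Finally, by~\eqref{eq:russo} again,
\[
\Delta(u)\le\sum_j\Pr[A_j^+\ne A_j^-]\le\sum_{i\in I}\sum_j\Pr[i\in A_j^+\setminus A_j^-]=\sum_{i\in I}z_i',
\]
and $a^+(u)-a^-(x)\ge-\Delta(u)$.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Every code satisfies
\begin{equation}\label{eq:exact}
\sum_{i:\,s_i\ge2}\E\left[\frac{s_i-1}{\tau_i^*-1}\right]\le1.
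\end{equation}
Equality holds for every file-dedicated MDS code with all $s_i\ge2$. Moreover, every code satisfies
\begin{equation}\label{eq:first}
\sum_{i:\,s_i\ge2}\frac{s_i-1}{E_i-1}\le1
\qquad\text{and}\qquad
\sum_{i=1}^f\frac{s_i-1}{x_i}\le n.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $I=\{i:s_i\ge2\}$. For $i\in I$ we have $z_i(x)=O(x^2)$, and
\[
\int_0^1z_ix^{-2}\,dx=\E[1/\sigma_i]-1,\qquad \int_0^1z_i'x^{-1}\,dx=\E[1/\sigma_i].
\]
Integrating~\eqref{eq:crude} and using Lemma~\ref{lem:area} therefore gives
\begin{equation}\label{eq:harm}
\sum_{i\in I}(s_i-1)\E[1/\sigma_i]\le n.
\end{equation}
The reciprocal of the $j$-th smallest of $n$ uniform variables has mean $n/(j-1)$ for $j\ge2$. The order of arrival is independent of the order statistics, so $\E[1/\sigma_i]=n\E[1/(\tau_i^*-1)]$. This proves~\eqref{eq:exact}. For a file-dedicated MDS code, $\E[1/\sigma_i]=n_i/(s_i-1)$, which gives equality.

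The first bound in~\eqref{eq:first} follows from $\tau_i^*\le\tau_i$ and Jensen's inequality. The second follows from~\eqref{eq:harm}, Lemma~\ref{lem:time}, and the convexity of $t\mapsto1/(1-e^{-t})$.
\end{IEEEproof}

For two files of size at least two, the first bound in~\eqref{eq:first} is the inequality conjectured in~\cite{source} with each $s_i$ and each $E_i$ lowered by one.

\begin{corollary}\label{cor:two}
Consider any code of length $n$ with all $s_i\ge3$. Over every $\F_q$ with $q\ge n$, there is a file-dedicated MDS code of length $n$, for files of sizes $s_i-2$, whose expected retrieval times are at most $E_1,\dots,E_f$.
\end{corollary}
\begin{IEEEproof}
Let $n_i=\lfloor(s_i-1)/x_i\rfloor\ge s_i-1$. By~\eqref{eq:first}, $\sum_in_i\le n$, and any spare strands can be given to one of the files. With dimension $s_i-2$, the sum in~\eqref{eq:ded} is at most $nT((s_i-2)/n_i)$. Finally, $(s_i-2)/n_i\le(s_i-1)/(n_i+1)<x_i$.
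\end{IEEEproof}

\section{The Sharp Bound via Gaussian Comparison}\label{sec:second}

We now lower the constant $1$ in~\eqref{eq:first} to $\kappa(x_i)$, which lies between $1/4$ and $1/2$.

\begin{theorem}\label{thm:main}
For every $\rho\in(0,1)$ there are constants $C$ and $s_0$ with the following property. Consider any code, any $s_{\min}\ge s_0$, and any set $J$ of files such that $s_i\ge s_{\min}$ and $x_i\le\rho$ for all $i\in J$. Then
\[
\sum_{i\in J}\frac{s_i-\kappa(x_i)-Cs_{\min}^{-1/6}}{x_i}+\sum_{i\notin J}s_i\le n.
\]
\end{theorem}

\subsection{Two Bounds on Selection Bias}

Let $Z$ be a standard Gaussian variable. For $z\in[0,1]$, let $\cI(z)$ be the maximum of $\E[\pi Z]$ over random variables $\pi\in[0,1]$ with $\E[\pi]=z$. This is the Gaussian isoperimetric function. It is concave, and $\cI(z)=\cI(1-z)$. Let $h$ be the binary entropy function and $\Ent$ the entropy of a random variable, both in nats. For $t\ge0$,
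\begin{equation}\label{eq:legendre}
\cI(z)-tz\le G(t):=\E[(Z-t)^+],\qquad h(z)-tz\le\ln(1+e^{-t})\le e^{-t}.
\end{equation}
We note that $G(t)\le e^{-t^2/2}$ and $\int_0^\infty G(t)\,dt=1/4$.

In the next two lemmas, $b=(b_j)$ is a finite vector of independent Bernoulli($p$) variables, $A$ is a random subset of $I$ that may depend on $b$ in any way, and $0<\delta\le1$. Both lemmas are proved in the Appendix.

\begin{lemma}\label{lem:select}
For each $B\subseteq I$, let $\Phi_B$ be a function of $b$ that increases by an amount in $[0,1]$ whenever one coordinate changes from $0$ to $1$. Let $\bar\Phi_B(p')$ be its mean under independent Bernoulli($p'$) inputs. Then
\begin{equation}\label{eq:lower}
\E[\bar\Phi_A((1-\delta)p)]\le\E[\Phi_A(b)]+\Ent(A)/\delta.
\end{equation}
If $\Phi_B(b)=\sum_jb_j\zeta_j(B)$ with $\zeta_j(B)\in[0,1]$, then also
\begin{equation}\label{eq:upper}
\E[\Phi_A(b)]\le(1+\delta)\E[\bar\Phi_A(p)]+\Ent(A)/\delta.
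\end{equation}
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\beta_i\ge0$, and let the functions $\xi_j:2^I\to[0,1]$ satisfy
\[
p(1-p)\sum_j\bigl(\xi_j(B)-\xi_j(B')\bigr)^2\le\sum_{i\in B\triangle B'}\beta_i^2\qquad\text{for all }B,B'\subseteq I.
\]
If $\Pr[i\in A]=z_i$, then
\[
\E\sum_j(p-b_j)\xi_j(A)\le\sum_{i\in I}\Bigl(e^{\delta/2}\beta_i\,\cI(z_i)+h(z_i)/\delta\Bigr).
\]
\end{lemma}

\subsection{A Pointwise Bound on the Entropy Profile}

Lemma~\ref{lem:gauss} cannot be applied directly to $\eta_j$, because $\eta_j$ itself depends on the sample. We therefore freeze $\eta_j$ at an early time. The error caused by freezing is controlled by the later decrease of $a^+$, and this same decrease appears with a favorable sign in~\eqref{eq:decomp}.

\begin{proposition}\label{prop:point}
For every code, $x\in(0,1)$, $I\subseteq[f]$, and $0<\eps\le1/10$,
\[
Q(x)\ge\sum_{i\in I}\left(s_iz_i-(1+3\eps)\sqrt{\frac{s_i}{1-x}}\,\cI(z_i)-\frac{5h(z_i)}{\eps^2(1-x)^2}-\eps xz_i'\right).
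\]
\end{proposition}
\begin{IEEEproof}
We keep the notation of Section~\ref{sec:exact}, and set
\[
v=\eps x,\qquad w=(1-\eps)x,\qquad w'=v+(1-\eps)(w-v),\qquad \delta=\eps(1-x)/3,
\]
\[
d=a^+(v)-a^+(w)\ge0,\qquad \mathsf g=\sum_{i\in I}\sqrt{s_i}\,\cI(z_i),\qquad \mathsf h=\sum_{i\in I}h(z_i)\ge\Ent(A).
\]
For $u<x$, let $\cG_u$ be the $\sigma$-field generated by the arrivals up to time $u$. Given $\cG_u$, the indicators $b_j=\one[U_j\le x]$, $j\notin S_u$, are independent Bernoulli variables with parameter $p_u=(x-u)/(1-u)$. We apply Lemmas~\ref{lem:select} and~\ref{lem:gauss} conditionally on $\cG_u$ and then average. By concavity of $\Ent$, $\cI$, and $h$, the conditional quantities may be replaced by the unconditional ones.

For $u'\le u$, independence from $U_j$ gives
\begin{equation}\label{eq:inout}
\E\sum_{j\notin S_u}b_j\eta_j(u',A)=(x-u)a^+(u'),\qquad
\E\sum_{j\notin S_u}(1-b_j)\eta_j(u',A)=(1-x)a^-(u').
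\end{equation}
Since $(1-p_u)(x-u)=p_u(1-x)$, it follows that
\begin{equation}\label{eq:gap}
\E\sum_{j\notin S_u}(p_u-b_j)\eta_j(u',A)=p_u(1-x)\Delta(u').
\end{equation}

\emph{Step 1: from $w$ back to $v$.} Condition on $\cG_w$, and let $\zeta_j(B)=\eta_j(v,B)-\eta_j(w,B)\in[0,1]$. Put $P=\E\sum_{j\notin S_w}b_j\zeta_j(A)$ and $P'=p_w\E\sum_{j\notin S_w}\zeta_j(A)$. By~\eqref{eq:inout} and~\eqref{eq:gap},
\[
P=(x-w)d,\qquad P-P'=p_w(1-x)\bigl(\Delta(w)-\Delta(v)\bigr).
\]
Inequality~\eqref{eq:upper} gives $P\le(1+\delta)P'+\mathsf h/\delta$, and hence $P-P'\le\delta P+\mathsf h/\delta$. As $p_w\ge x-w=\eps x$, we obtain
\begin{equation}\label{eq:step1}
\Delta(w)\le\Delta(v)+\frac{\delta d}{1-x}+\frac{\mathsf h}{\delta\eps x(1-x)}.
\end{equation}

\emph{Step 2: the Gaussian term.} In this step and the next we condition on $\cG_v$, and sums run over $j\notin S_v$. Let $p=p_v$ and $p'=(w'-v)/(1-v)$. Note that $p\ge p'\ge(1-\eps)(w-v)\ge x/2$. Define
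\[
\xi_j(B)=\frac1{w'-v}\int_v^{w'}\E[\eta_j(u,B)\mid\cG_v]\,du.
\]
Then $0\le\xi_j(B)\le\eta_j(v,B)$, and $\xi_j$ is nonincreasing in $B$. The chain rule in order of arrival gives
\begin{equation}\label{eq:chain}
p'\sum_j\xi_j(B)=\E\bigl[H(X_{S_{w'}}\mid X_{S_v},F_B)\,\big|\,\cG_v\bigr].
\end{equation}
Conditioning on further files lowers an entropy by at most their total size. Therefore
\[
\sum_j\bigl(\xi_j(B)-\xi_j(B')\bigr)^2\le\sum_j\bigl(\xi_j(B\cap B')-\xi_j(B\cup B')\bigr)\le\frac{s(B\triangle B')}{p'}.
\]
Lemma~\ref{lem:gauss} with $\beta_i^2=p(1-p)s_i/p'$ yields
\begin{equation}\label{eq:step2}
\E\sum_j(p-b_j)\xi_j(A)\le e^{\delta/2}\sqrt{p(1-p)/p'}\;\mathsf g+\mathsf h/\delta.
\end{equation}

\emph{Step 3: the remainder.} Now let $\zeta_j(B)=\eta_j(v,B)-\xi_j(B)\in[0,1]$. For $S\subseteq[n]\setminus S_v$, put
\[
\Phi_B(S)=\sum_{j\in S}\eta_j(v,B)-H(X_S\mid X_{S_v},F_B).
\]
The increments of $\Phi_B$ lie in $[0,1]$, and $\bar\Phi_B(p')=p'\sum_j\zeta_j(B)$ by~\eqref{eq:chain}. The chain rule also gives
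\[
\E[\Phi_A(S_w\setminus S_v)]=\int_v^w\bigl(a^+(v)-a^+(u)\bigr)\,du\le(w-v)d.
\]
The set $S_w\setminus S_v$ has Bernoulli parameter $p'/(1-\eps)$. Applying~\eqref{eq:lower} to its indicator vector, with $\eps$ in place of $\delta$, gives $p'\,\E\sum_j\zeta_j(A)\le(w-v)d+\mathsf h/\eps$. Thus $\E\sum_j\zeta_j(A)\le2d+2\mathsf h/(\eps x)$. Applying~\eqref{eq:lower} once more, to the function $\sum_jb_j\zeta_j(B)$, we get
\begin{equation}\label{eq:step3}
\E\sum_j(p-b_j)\zeta_j(A)\le\delta p\,\E\sum_j\zeta_j(A)+\frac{\mathsf h}{\delta}\le2\delta pd+\frac{2\delta p\,\mathsf h}{\eps x}+\frac{\mathsf h}{\delta}.
\end{equation}

\emph{Step 4: cancellation.} By~\eqref{eq:gap}, the left sides of~\eqref{eq:step2} and~\eqref{eq:step3} add up to $p(1-x)\Delta(v)$. Also,
\[
\frac{1-p}{pp'}=\frac{(1-x)(1-v)}{(x-v)(w'-v)}\le\frac{1-x}{(w'-v)^2}.
\]
Together with~\eqref{eq:step1}, this gives
\[
\Delta(w)\le\frac{e^{\delta/2}\,\mathsf g}{(w'-v)\sqrt{1-x}}+\frac{3\delta d}{1-x}+\frac{\mathsf h}{x(1-x)}\left(\frac{2\delta}{\eps}+\frac4\delta+\frac1{\delta\eps}\right).
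\]
We have $w/(w'-v)=1/(1-2\eps)$ and $e^{\delta/2}/(1-2\eps)\le1+3\eps$. Substituting the value of $\delta$,
\begin{equation}\label{eq:step4}
w\Delta(w)\le\frac{(1+3\eps)\,\mathsf g}{\sqrt{1-x}}+vd+\frac{5\,\mathsf h}{\eps^2(1-x)^2}.
\end{equation}
By monotonicity of $a^\pm$, the integrand in~\eqref{eq:decomp} is at least $d-\Delta(w)$ on $[0,v]$ and at least $-\Delta(w)$ on $[v,w]$. On $[w,x]$ it is at least $-\sum_{i\in I}z_i'$. The integral is therefore at least $vd-w\Delta(w)-\eps x\sum_{i\in I}z_i'$. When we substitute~\eqref{eq:step4}, the term $vd$ cancels and the proposition follows.
\end{IEEEproof}

\subsection{Integration}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
All implied constants depend only on $\rho$, and $s_0$ is taken large. Put $\eps=s_{\min}^{-1/6}$ and $\rho'=(1+\rho)/2$. For $x\le\rho'$ use Proposition~\ref{prop:point} with $I=\{i\in J:x\ge x_i/s_i^2\}$. For $x>\rho'$ use~\eqref{eq:crude} with $I=J$. This gives $Q(x)\ge\sum_{i\in J}Q_i(x)$, where $Q_i(x)$ is the summand of file $i$ in the bound used, and $Q_i(x)=0$ for $x<x_i/s_i^2$. By Lemma~\ref{lem:area}, it suffices to show that
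\begin{equation}\label{eq:goal}
s_i+\int_0^1Q_i(x)x^{-2}\,dx\ge\frac{s_i-\kappa(x_i)-O(\eps)}{x_i}\qquad(i\in J).
\end{equation}

Fix $i$ and write $s=s_i$, $z=z_i$, $\bar x=x_i$, and $x_0=\bar x/s^2$. Note that $\eps\ge s^{-1/6}$. Define
\[
y(x)=\bigl|z(x)-\one[x\ge\bar x]\bigr|,\qquad
\omega(x)=\left|1-\frac{x^2(1-\bar x)}{\bar x^2(1-x)}\right|,\qquad t=\frac{x}{\bar x}-1.
\]
Then $\omega\ge|t|$ everywhere, and $\omega=\frac{2-\bar x}{1-\bar x}|t|(1+O(|t|))$ for small $|t|$.

Let $\Theta=s+s\int_{x_0}^1zx^{-2}\,dx$. By Lemma~\ref{lem:time}, $\int_0^1(z-\one[x\ge\bar x])(1-x)^{-1}dx=0$. We subtract $s(1-\bar x)/\bar x^2$ times this integral from $\Theta$. The part over $[0,x_0]$ costs at most $1/(s\bar x)$, so
\begin{equation}\label{eq:theta}
\Theta\ge\frac{s-1/s}{\bar x}+s\int_{x_0}^1y\,\omega\,x^{-2}\,dx.
\end{equation}
For the terms of $Q_i$ that contain $z'$, we use $\int_{x_0}^1z'x^{-1}dx\le\Theta/s$, which follows by integration by parts, and $\int_{\rho'}^1z'x^{-1}dx\le2y(\rho')$. Put $\alpha(x)=(1+3\eps)\sqrt{s/(1-x)}$ and $K=5\eps^{-2}(1-\rho')^{-2}$. Since $\cI(z)=\cI(y)$ and $h(z)=h(y)$, the left side of~\eqref{eq:goal} is at least
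\[
(1-\eps/s)\Theta-2y(\rho')-\int_{x_0}^{\rho'}\bigl(\alpha\cI(y)+Kh(y)\bigr)x^{-2}\,dx.
\]
By~\eqref{eq:theta}, this is at least $(s-O(\eps))/\bar x-L_1-L_2-L_3$, where
\begin{align*}
L_1&=2y(\rho')-\eps s\int_{x_0}^{\rho'}y\,\omega\,x^{-2}\,dx,\\
L_2&=\int_{x_0}^{\rho'}\bigl(Kh(y)-\eps s\,\omega y\bigr)x^{-2}\,dx,\\
L_3&=\int_{x_0}^{\rho'}\bigl(\alpha\cI(y)-(1-3\eps)s\,\omega y\bigr)x^{-2}\,dx.
\end{align*}

On $[\bar x,\rho']$ we have $y\ge y(\rho')$ and $\omega\ge x-\bar x$. The integral in $L_1$ is thus at least $y(\rho')(1-\rho)^2/8$, and $L_1\le0$ for large $s_0$.

For $L_2$ and $L_3$ we substitute $x^{-2}dx=\bar x^{-1}(1+t)^{-2}dt$. The integral of $(1+t)^{-2}$ over the range of integration is at most $s^2$. By~\eqref{eq:legendre}, the bracket in $L_2$ is at most $Ke^{-\eps s|t|/K}$. Splitting the range at $t=-1/2$,
\[
\bar xL_2\le\frac{8K^2}{\eps s}+Ks^2e^{-\eps s/(2K)}=O(\eps).
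\]

By~\eqref{eq:legendre} again, the bracket in $L_3$ is at most $\alpha\,G((1-3\eps)s\omega/\alpha)$. The range $|t|>s^{-1/3}$ contributes $O(s^{5/2}e^{-cs^{1/3}})=O(\eps)$ to $\bar xL_3$, for some $c>0$. For $|t|\le s^{-1/3}$, the quantities $\alpha$, $\omega$, and $(1+t)^{-2}$ equal their leading terms up to factors $1+O(\eps)$. Hence
\[
\bar xL_3\le(1+O(\eps))\sqrt{\frac{s}{1-\bar x}}\int_{-\infty}^\infty G\left(\frac{(2-\bar x)\sqrt s}{\sqrt{1-\bar x}}\,|t|\right)dt+O(\eps)=\frac{1}{2(2-\bar x)}+O(\eps).
\]
This proves~\eqref{eq:goal}.
\end{IEEEproof}

\section{Constructions}\label{sec:constructions}

\begin{theorem}\label{thm:ach}
Fix $\rho\in(0,1)$ and $\eps>0$. There is $s_0$ such that for all $s\ge s_0$ and $x\in(0,\rho]$ there is $f_0$ with the following property. If $f\ge f_0$ and
\[
n\ge f\cdot\frac{s-\kappa(x)+\eps}{x},
\]
then over every sufficiently large field, $f$ files of size $s$ can be stored in $n$ strands by
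\begin{enumerate}[label=(\alph*)]
\item a linear code with $\frac1f\sum_iE_i\le nT(x)$, and by
\item an array code with $E_i\le nT(x)$ for every $i$.
\end{enumerate}
\end{theorem}

Both codes give each file slightly fewer than $s/x$ strands of its own. Further symbols of the file are locked, and are released one at a time as other files are decoded. We first analyze one file under a prescribed release schedule, and then realize the schedule by a code.

\subsection{Release Schedules}

Here $O(\cdot)$ and $o(\cdot)$ refer to $s\to\infty$, uniformly in $x\in(0,\rho]$ and in a tuning parameter $\theta\in[-1,1]$. Put
\[
\mu=\frac sx,\qquad\delta=s^{-2/5},\qquad m=\lfloor(1-\delta)\mu\rfloor,\qquad
\lambda(u)=\mu\left(1+(1-x)\Bigl(\frac ux-1\Bigr)-\frac\theta{\sqrt s}\right).
\]
A file has $m$ symbols that become available at times $V_j=U_j$. It has $L$ further symbols with release times $y_1<\dots<y_L$, which become available at times $V_{m+\ell}$. Let $\ell(u)=|\{\ell:y_\ell\le u\}|$. We use two schedules.
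\begin{itemize}
\item \textbf{Schedule A:} $L=\lceil2\delta\mu\rceil$, and $y_\ell$ solves $\lambda(y)-m=\ell$. Here $V_{m+\ell}=\max\{y_\ell,U_{m+\ell}\}$ and we put $M(u)=m+\ell(u)$.
\item \textbf{Schedule B:} $L=\lceil2\delta s\rceil$, and $y_\ell$ is the positive root of $y(\lambda(y)-m)=\ell$. Here $V_{m+\ell}=y_\ell$ and we put $M(u)=m+\ell(u)/u$.
\end{itemize}
In both cases $y_\ell=x(1+O(\delta))$, and the number $N(u)$ of available symbols at time $u$ has mean $uM(u)$. Let $\sigma$ be the $s$-th smallest $V_j$, and let $D=T(\sigma)-T(x)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:single}
Under either schedule, $\E[D]$ is continuous in $\theta$, we have $\Pr[|\sigma/x-1|>\delta/2]=O(e^{-cs^{1/5}})$ for some $c>0$, and
\begin{align}
\E[D]&=\frac x{\sqrt s}\left(\frac\theta{(1-x)(2-x)}+o(1)\right),\label{eq:mean}\\
x\,\E[M(\sigma)]&=s-\kappa(x)-(\mu-s)\E[D]+O(|\theta|)+o(1).\label{eq:cost}
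\end{align}
\end{lemma}

We write $o_f(1)$ for terms that vanish as $f\to\infty$ with $s$ and $x$ fixed. It suffices to construct codes of length $f\bigl((s-\kappa(x)+o(1))/x+o_f(1)\bigr)$ whose retrieval times, divided by the length, are at most $T(x)+o_f(1)$ on average in (a) and for each file in (b). Indeed, we can run the construction with $x(1-s^{-2})$ in place of $x$, and then append strands to reach length $n$.

Each decoder below succeeds on an event of probability $1-O(e^{-c'\sqrt f})$, where $c'>0$ depends on $s$ and $x$. Off this event we wait for all strands. Since $\E[T(\max_jU_j)^2]=O(\log^2f)$ for fixed $s$ and $x$, the Cauchy--Schwarz inequality shows that this adds only $o_f(1)$ to each $\E[T(\sigma_i)]$.

\subsection{Linear Codes}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}(a)]
Use Schedule A, and put
\[
p_\ell=\frac{y_\ell\Pr[\sigma<y_\ell]}{s},\qquad p=\sum_\ell p_\ell=O(\delta),\qquad D_\ell=T(y_\ell)-T(x)=O(x\delta).
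\]
These quantities are continuous in $\theta$, because $\Pr[\sigma<y_\ell]=\Pr[\mathrm{Bin}(m+\ell-1,y_\ell)\ge s]$. Also, $\sum_\ell p_\ell D_\ell=o(x/\sqrt s)$. By~\eqref{eq:mean} and the intermediate value theorem, there is $\theta=o(1)$ with
\begin{equation}\label{eq:tune}
\E[D]+\sum_\ell p_\ell D_\ell=0.
\end{equation}

Take $g$ \emph{ordinary} files, and for each $\ell\in[L]$ take $k_\ell=\lfloor(1-g^{-1/4})gp_\ell\rfloor$ further files, which together form \emph{key} $\ell$. Choose $g$ minimal such that $g+\sum_\ell k_\ell\ge f$, and fix any surplus files to zero. Then $f/g\to1+p$ as $f\to\infty$. Encode ordinary file $i$ into a codeword $(c_{i,j})_j$ of an $[m+L,s]$ Reed--Solomon code. Encode key $\ell$ into a codeword $(e_{\ell,i})_i$ of a $[g,sk_\ell]$ Reed--Solomon code. The strands are
\[
X_{i,j}=c_{i,j}\quad(j\le m),\qquad X_{i,m+\ell}=c_{i,m+\ell}+e_{\ell,i}\quad(\ell\le L),\qquad i\in[g].
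\]
Since $m\ge s$, the strands determine the ordinary files, and then the keys.

The arrival times of the strands $X_{i,\cdot}$ define independent copies $\sigma^{(i)}$ of $\sigma$. Let $K_\ell$ be the number of $i$ such that $\sigma^{(i)}<y_\ell$ and $X_{i,m+\ell}$ arrives by time $y_\ell$. These two events are independent, so $K_\ell$ is binomial with parameters $g$ and $sp_\ell$. By Hoeffding's inequality, $K_\ell\ge sk_\ell$ for all $\ell$ with the required probability.

On this event, key $\ell$ is recovered by time $y_\ell$. To see this, suppose that it holds for the earlier keys. Every file with $\sigma^{(i)}<y_\ell$ then has $s$ known symbols at time $\sigma^{(i)}$, and is recovered. Subtracting $c_{i,m+\ell}$ reveals $K_\ell$ symbols of key $\ell$, which suffice. It follows that every ordinary file is recovered by time $\sigma^{(i)}$. By~\eqref{eq:tune}, the average of $\E[T(\sigma_i)]$ over all files is at most $T(x)+o_f(1)$.

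It remains to compute the length $g(m+L)$. We have $m+L=\E[M(\sigma)]+\sum_\ell\Pr[\sigma<y_\ell]$, and Taylor expansion gives $xs/y_\ell=s-(\mu-s)D_\ell+O(s\delta^2)$. By~\eqref{eq:cost} and~\eqref{eq:tune},
\[
x(m+L)=x\,\E[M(\sigma)]+\sum_\ell p_\ell\frac{xs}{y_\ell}=s(1+p)-\kappa(x)+O(s\delta^3)+o(1).
\]
Since $s\delta^3=o(1)$ and $p=o(1)$, the length per file is $(s-\kappa(x)+o(1))/x+o_f(1)$.
\end{IEEEproof}

\subsection{Array Codes}

The key files above are recovered at different times. Splitting strands into sub-symbols lets us treat all files alike.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}(b)]
Use Schedule B, with $\theta=o(1)$ chosen by~\eqref{eq:mean} so that $\E[D]=0$. Put $\phi_0=0$ and $\phi_\ell=\ell/y_\ell=\lambda(y_\ell)-m$. The sequence $\phi_\ell$ is increasing. Let
\[
d_\ell=\bigl\lceil f\Pr[\sigma\ge y_\ell]+f^{3/4}\bigr\rceil,\qquad
n_\ell=\bigl\lceil(1+f^{-1/4})(\phi_\ell-\phi_{\ell-1})d_\ell\bigr\rceil.
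\]
Let $\Sigma=\F_q^\nu$, where $\nu$ is any common multiple of the $d_\ell$. Encode each file with a long Reed--Solomon code of dimension $s\nu$ over $\F_q$. Each coordinate of these codewords is used at most once below.

Each file has $m$ strands of its own, each holding $\nu$ of its coordinates. For each $\ell$ there are also $n_\ell$ \emph{shared strands of level $\ell$}, each made of $\nu/d_\ell$ blocks. A block takes one coordinate from each of the $f$ files and stores the image of this vector under a $d_\ell\times f$ Vandermonde matrix with distinct nodes. Once at most $d_\ell$ files are unknown, such a strand reveals $\nu/d_\ell$ coordinates of every unknown file.

The own strands define independent copies $\sigma^{(i)}$ of $\sigma$. By Hoeffding's inequality, the following hold for all $\ell'\le\ell$ with the required probability:
\begin{itemize}
\item at most $d_\ell$ files have $\sigma^{(i)}\ge y_\ell$;
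\item at least $y_\ell(\phi_{\ell'}-\phi_{\ell'-1})d_{\ell'}$ strands of level $\ell'$ arrive by time $y_\ell$.
\end{itemize}
We claim that at time $y_\ell$ every file is then either recovered or has received at least $\nu\ell$ coordinates from shared strands. Suppose that this holds for the earlier levels. Every file with $\sigma^{(i)}<y_\ell$ then has at least $s\nu$ known coordinates at time $\sigma^{(i)}$, and is recovered. So at most $d_\ell\le d_{\ell'}$ files are unknown at time $y_\ell$, and the levels $\ell'\le\ell$ give each of them at least $\nu y_\ell\phi_\ell=\nu\ell$ coordinates. This proves the claim. Hence each file is recovered by time $\sigma^{(i)}$, and $\E[T(\sigma_i)]\le T(x)+o_f(1)$.

The length per file is
\[
m+\sum_\ell(\phi_\ell-\phi_{\ell-1})\Pr[\sigma\ge y_\ell]+o_f(1)=m+\E[\phi_{\ell(\sigma)}]+o_f(1).
\]
Consecutive release times differ by $O(x/s)$. For $|u/x-1|\le\delta/2$ we therefore have
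\[
m+\phi_{\ell(u)}-M(u)=\ell(u)\left(\frac1{y_{\ell(u)}}-\frac1u\right)=O(\delta/x),
\]
and for all other $u$ this difference is $O(\mu\delta)$. By Lemma~\ref{lem:single}, $x(m+\E[\phi_{\ell(\sigma)}])=s-\kappa(x)+o(1)$.
\end{IEEEproof}

\section{Asymptotic Analysis of the Achievability Region}\label{sec:region}

For $0\le\eps\le1/2$ and $x=1-e^{-t}$, the summand in Theorem~\ref{thm:main} has the expansion
\begin{equation}\label{eq:psi}
\psi(t):=\frac{s-\kappa(x)-\eps}{x}=\frac{s-\eps}{1-e^{-t}}-\frac1{2(1-e^{-2t})}=\sum_{j\ge0}c_je^{-jt},\qquad s-1\le c_j\le s.
\end{equation}
In particular, it is decreasing and convex in $t$.

\begin{corollary}\label{cor:region}
Fix $\rho\in(0,1)$ and $\eps\in(0,1/2]$. Suppose that the files form classes, where class $c$ has $f_c$ files of size $s_c\ge s_0(\rho,\eps)$ and a target $\bar x_c\in(0,\rho]$. Call the targets \emph{achievable} if some code of length $n$ has $E_i\le nT(\bar x_c)$ for every file $i$ of every class $c$.
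\begin{enumerate}[label=(\roman*)]
\item If the targets are achievable, then $\sum_cf_c(s_c-\kappa(\bar x_c)-\eps)/\bar x_c\le n$.
\item If $\sum_cf_c(s_c-\kappa(\bar x_c)+\eps)/\bar x_c\le n$ and each $f_c$ is large enough in terms of $s_c$, $\bar x_c$, and $\eps$, then the targets are achievable by an array code.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part (i) follows from Theorem~\ref{thm:main} and the monotonicity in~\eqref{eq:psi}. For part (ii), apply Theorem~\ref{thm:ach}(b) with $\eps/2$ to each class, using a common $q$ and $\nu$, and take the direct sum. By Lemma~\ref{lem:time}, this does not increase any $x_i$.
\end{IEEEproof}

\begin{corollary}\label{cor:equal}
Fix $R\in(0,1)$ and $\eps>0$. Let $s\ge s_0(R,\eps)$, $f\ge f_0(R,\eps,s)$, and $n=\lceil fs/R\rceil$. For $f$ files of size $s$, each of the following lies within $\eps f$ of
\begin{equation}\label{eq:opt}
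-n\ln(1-R)-\frac{f}{2(2-R)(1-R)}:
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item the minimum of $\frac1f\sum_iE_i$ over all codes and alphabets;
\item the minimum of $\frac1f\sum_iE_i$ over linear codes, for any sufficiently large field;
\item the minimum of $\max_iE_i$ over all codes and alphabets.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For the upper bounds, apply Theorem~\ref{thm:ach} with a small parameter $\eps'$ and with $x=R(1-(\kappa(R)-2\eps')/s)$. For large $s$ the length condition holds, and
\[
nT(x)=nT(R)-f\,\frac{\kappa(R)-2\eps'+o(1)}{1-R}.
\]

For the lower bound, let $\bar E=\frac1f\sum_iE_i$. Define $\rho$ by $T(\rho)=T(R)+2$, and take $\psi$ from~\eqref{eq:psi} with $Cs^{-1/6}$ in place of $\eps$. The tangent to $\psi$ at $T(R)$ is $\tilde\psi(t)=\psi(T(R))-a(t-T(R))$, where
\[
(s-1)\frac{1-R}{R^2}\le a\le s\,\frac{1-R}{R^2}.
\]
We have $\tilde\psi\le\psi$ everywhere. For $t\ge T(\rho)$ we also have $\tilde\psi(t)\le s/R-2a\le s$. Theorem~\ref{thm:main} with $J=\{i:x_i\le\rho\}$ thus gives $n\ge\sum_i\tilde\psi(E_i/n)=f\tilde\psi(\bar E/n)$. Since $n\le fs/R+1$, rearranging yields
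\[
\bar E\ge nT(R)-f\,\frac{\kappa(R)+O(s^{-1/6})}{1-R}-O(1),
\]
with implied constants that depend only on $R$.
\end{IEEEproof}

Comparing~\eqref{eq:opt} with~\eqref{eq:dedavg}, the gain of coding across many large files is
\[
\left(\frac{1-R}{2(2-R)}+o(1)\right)f\quad\text{reads}.
\]
At rate $1/2$, for example, it is asymptotically $f/6$.

\begin{remark}
Repeating every strand equally often leaves the $E_i$ unchanged, while $x_i\to0$ and $nx_i\to E_i$. By Theorem~\ref{thm:main}, every code with all $s_i\ge s$ and $s$ large therefore satisfies $\sum_i(s_i-\frac14-O(s^{-1/6}))/E_i\le1$. Conversely, Theorem~\ref{thm:ach}(a) with $x=s^{-2}$ gives linear codes with $\bar E\le f(s-\frac14+o(1))<k$. So the direct multi-file analogue $\sum_is_i/E_i\le1$ of the conjecture in~\cite{source} fails for many large files.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For all parameters with $s_i\ge3$, no code can outperform file-dedicated MDS codes over a large field by more than two symbols per file. For many large files at a rate below one, we found the exact gain, and linear codes attain it for the average retrieval time. Several questions remain.

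\smallskip\noindent\textbf{A fixed number of files.} Theorem~\ref{thm:main} holds for every $f$, but our constructions need $f$ to be large. We do not know the best constant for each fixed $f$.

\smallskip\noindent\textbf{Scalar codes and small fields.} We have not shown that scalar linear codes attain~\eqref{eq:opt} for every file simultaneously, or that it can be attained over a fixed field.

\smallskip\noindent\textbf{Other reading models.} Our bounds do not address noisy reads, or nonlinear decoders whose stopping time depends on the values read.

\begin{thebibliography}{99}
\bibitem{church} G. M. Church, Y. Gao, and S. Kosuri, ``Next-generation digital information storage in DNA,'' \emph{Science}, vol. 337, 2012.
\bibitem{organick} L. Organick \emph{et al.}, ``Random access in large-scale DNA data storage,'' \emph{Nature Biotechnology}, vol. 36, 2018.
\bibitem{cover} D. Bar-Lev, O. Sabary, R. Gabrys, and E. Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
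\bibitem{gruica} A. Gruica, D. Bar-Lev, A. Ravagnani, and E. Yaakobi, ``A combinatorial perspective on random access efficiency for DNA storage,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{first} A. Boruchovsky \emph{et al.}, ``Making it to first: The random access problem in DNA storage,'' arXiv:2501.12274, 2025.
\bibitem{hby} C. Hofmeister, R. Bitar, and E. Yaakobi, ``Random access expectation in DNA storage and fountain codes,'' arXiv:2605.10919, 2026.
\bibitem{beg} D. Bar-Lev, O. Elishco, and R. Gabrys, ``A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding,'' arXiv:2610.38446, 2026.
\bibitem{gpz} A. Gruica, A. Petrillo, and F. Zullo, ``The generalized random access problem for linear codes,'' arXiv:2608.20152, 2026.
\bibitem{abraham} H. Abraham, R. Gabrys, and E. Yaakobi, ``Covering all bases: The next inning in DNA sequencing efficiency,'' in \emph{Proc. IEEE ISIT}, 2024.
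\bibitem{source} D. Bar-Lev, ``Coded information retrieval for block-structured DNA-based data storage,'' arXiv:2603.17154, 2026.
\bibitem{hyp} ``A hyperbolic bound for file retrieval in DNA-based data storage,'' arXiv:2609.36067, 2026, as cited in~\cite{beg}.
\bibitem{pet} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{yz} R. W. Yeung and Z. Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{area} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{rz} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
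\bibitem{chatterjee} S. Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
\bibitem{ii} M. Hassner, K. Abdel-Ghaffar, A. Patel, R. Koetter, and B. Trager, ``Integrated interleaving---a novel ECC architecture,'' \emph{IEEE Trans. Magn.}, vol. 37, 2001.
\bibitem{frame} H. Zeineddine and M. M. Mansour, ``Inter-frame coding for broadcast communication,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 34, 2016.
\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:select}]
For $t\in[0,1]$, the bound $\ln(1+y)\le y$ gives
\[
\ln(1-p+pe^{-\delta t})\le-\delta(1-\delta)pt,\qquad
\ln(1-p+pe^{\delta t})\le\delta(1+\delta)pt.
\]
By the first inequality, averaging $e^{-\delta\Phi_B}$ over one Bernoulli($p$) coordinate gives at most $e^{-\delta\Phi'}$, where $\Phi'$ is the average of $\Phi_B$ over that coordinate with parameter $(1-\delta)p$. The increments of $\Phi'$ again lie in $[0,1]$. By induction, $\E[e^{Y_B}]\le1$ for $Y_B=\delta(\bar\Phi_B((1-\delta)p)-\Phi_B(b))$. In the linear case, the second inequality gives the same for $Y_B=\delta(\Phi_B(b)-(1+\delta)\bar\Phi_B(p))$.

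Let $\pi$ be the law of $A$. In both cases, Jensen's inequality yields
\[
\E[Y_A]-\Ent(A)=\E\bigl[\ln(\pi(A)e^{Y_A})\bigr]\le\ln\sum_B\pi(B)\E[e^{Y_B}]\le0,
\]
which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gauss}]
Put $Y(B)=\sum_j(p-b_j)\xi_j(B)$ and $\gamma_i=\delta e^{\delta/2}\beta_i$. Let $Z_i$ be independent standard Gaussians, independent of $b$, and let $c_i\in\mathbb R$. For $t\in[0,1]$, define
\[
\Psi(t)=\E\ln\sum_{B\subseteq I}\exp\Bigl(\delta\sqrt t\,Y(B)+\sum_{i\in B}\bigl(\sqrt{1-t}\,\gamma_iZ_i+c_i\bigr)\Bigr).
\]
Write $\langle\cdot\rangle$ and $\Var$ for mean and variance under the random probability measure on sets $B$ that is proportional to the summands. Gaussian integration by parts gives, for $0<t<1$,
\[
\Psi'(t)=\frac{\delta}{2\sqrt t}\sum_j\E\bigl[(p-b_j)\langle\xi_j\rangle\bigr]-\frac12\sum_i\gamma_i^2\,\E\bigl[\Var(\one[i\in B])\bigr].
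\]
Regard $b_j$ as a real parameter. The derivative of $\langle\xi_j\rangle$ in $b_j$ is $-\delta\sqrt t\Var(\xi_j)$. Moving $b_j$ within $[0,1]$ multiplies each probability, and hence this variance, by at most $e^\delta$. Therefore
\[
\E\bigl[(p-b_j)\langle\xi_j\rangle\bigr]=p(1-p)\,\E\bigl[\langle\xi_j\rangle_{b_j=0}-\langle\xi_j\rangle_{b_j=1}\bigr]\le p(1-p)\,\delta\sqrt t\,e^\delta\,\E[\Var(\xi_j)].
\]
A variance is half the mean squared difference of two independent samples. The hypothesis thus gives $p(1-p)\sum_j\Var(\xi_j)\le\sum_i\beta_i^2\Var(\one[i\in B])$. Hence $\Psi'\le0$, and
\[
\delta\,\E[Y(A)]+\sum_ic_iz_i\le\Psi(1)\le\Psi(0)=\sum_i\E\ln(1+e^{\gamma_iZ_i+c_i}).
\]
If $0<z_i<1$, choose $c_i$ so that $\pi_i=1/(1+e^{-\gamma_iZ_i-c_i})$ has mean $z_i$. Since $\ln(1+e^{\gamma_iZ_i+c_i})=\pi_i(\gamma_iZ_i+c_i)+h(\pi_i)$, we get
\[
\E\ln(1+e^{\gamma_iZ_i+c_i})-c_iz_i=\gamma_i\E[\pi_iZ_i]+\E[h(\pi_i)]\le\gamma_i\cI(z_i)+h(z_i).
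\]
If $z_i=0$ or $z_i=1$, let $c_i\to-\infty$ or $c_i\to+\infty$, respectively. Dividing by $\delta$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:single}]
Call $\{u:|u/x-1|\le\delta/2\}$ the \emph{window}. Under both schedules, $M(u)=\lambda(u)+O(1/x)$ in the window and $M(u)=\mu(1+O(\delta))$ everywhere. For $u=x(1+t/\sqrt s)$ in the window, $N(u)$ is a constant plus a binomial variable, with
\[
\E[N(u)]=s+\sqrt s\,\bigl((2-x)t-\theta\bigr)+O(1+t^2),\qquad \Var N(u)=(1+O(\delta))\,s(1-x).
\]
Put $W=\sqrt s(\sigma/x-1)$, so that $W\le t$ if and only if $N(u)\ge s$. By the Berry--Esseen theorem, $W$ is asymptotically distributed as $(\theta+\sqrt{1-x}\,Z)/(2-x)$, uniformly in $x$ and $\theta$. By Bernstein's inequality, $\Pr[|W|>t]=O(e^{-ct^2})$ for $0\le t\le\sqrt s\,\delta/2$. This proves the tail bound in the lemma. It also shows that the first two moments of $W$, restricted to the window, approach those of this Gaussian.

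Let $\sigma^\circ\ge\sigma$ be the $s$-th smallest of $U_1,\dots,U_m$. It has a beta distribution, and
\[
\E\left[\Bigl(\frac{\sigma^\circ}{1-\sigma^\circ}\Bigr)^2\right]=\frac{s(s+1)}{(m-s)(m-s-1)}=O(x^2).
\]
Now $e^D-1=(\sigma-x)/(1-\sigma)$, and $|D|=O(|e^D-1|)$ because $D\ge\ln(1-\rho)$. So both $D$ and $e^D-1$ have second moment $O(x^2)$. By the Cauchy--Schwarz inequality, the event that $\sigma$ is outside the window contributes $o(x/s)$ to $\E|D|$ and to $\E|e^D-1|$, and may be ignored below. The release times are continuous in $\theta$, so dominated convergence gives the continuity of $\E[D]$.

In the window, both $D$ and $e^D-1$ equal $(1+O(\delta))\,xW/((1-x)\sqrt s)$. This proves~\eqref{eq:mean}.

Next, consider a symbol with arrival time $U_j$ and release time $y$, where $y=0$ for $j\le m$. The process $\one[u\ge y](\one[U_j\le u]-u)/(1-u)$ is a mean-zero martingale on $[0,1)$ for the filtration that reveals the events $\{V_{j'}\le u\}$. Summing over the symbols with random arrival times shows that $(N(u)-uM(u))/(1-u)$ is a mean-zero martingale under both schedules. Up to time $\sigma$ it is dominated by the integrable variable $(m+L)/(1-\sigma^\circ)$. The $V_j$ are almost surely distinct, so $N(\sigma)=s$, and optional stopping gives
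\[
\E\left[\frac{s-\sigma M(\sigma)}{1-\sigma}\right]=0.
\]
Adding $1-x$ times this identity to $x\,\E[M(\sigma)]$, we obtain
\begin{align*}
x\,\E[M(\sigma)]&=s-\E\bigl[(e^D-1)(M(\sigma)-s)\bigr]\\
&=s-(\mu-s)\E[D]-(\mu-s)\E[e^D-1-D]-\E\bigl[(e^D-1)(M(\sigma)-\mu)\bigr].
\end{align*}
In the window, $e^D-1-D=(1+O(\delta))D^2/2$ and $M(\sigma)-\mu=\mu((1-x)W-\theta)/\sqrt s+O(1/x)$. The two last expectation terms therefore add up to
\[
\left(\frac{x}{2(1-x)}+1\right)\frac{1-x}{(2-x)^2}+O(|\theta|)+o(1)=\kappa(x)+O(|\theta|)+o(1).
\]
This proves~\eqref{eq:cost}.
\end{IEEEproof}

\end{document}
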